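\documentclass[11pt]{article}

\usepackage{amsmath,amssymb}

\newtheorem{teo}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]

\newcommand{\qed}{\hfill $\square$}
\newcommand{\OO}{{\cal O}}
\newcommand{\RR}{{\cal R}}

\begin{document}

\title{Convex Quadratic Programming with Logarithmically Many Newton Matrices:
       a Matrix-Free Method in Subquadratic Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider convex quadratic programs with $n$ variables whose matrices are
available only through matrix-vector products. We show that the duality gap
can be reduced by a factor $\varepsilon$ with an expected number of
$\OO(n\ln(n/\varepsilon))$ products while only $\OO(n^{3/2})$ numbers are
stored. Up to the logarithm, this many products are already needed for one
linear system. More generally, storage for $\OO(k)$ vectors, $k\le\sqrt n$,
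gives $\OO(n^{3/2}k^{-1}\ln(n/\varepsilon))$ products. The bounds hold in
exact arithmetic and involve no condition number. They rest on a deterministic
path-following method which solves $\OO(\sqrt n\ln(1/\varepsilon))$ Newton
systems, as the short-step method does, but uses only
$\OO(\ln(n/\varepsilon))$ different matrices and $\OO(n)$ further operations
per system. This method also admits inexact solves with a fixed relative
residual, at the price of a factor $\OO(\ln n)$ in their number.
\end{abstract}

\noindent {\it Keywords:}
Interior Point Algorithms, Quadratic Programming, Matrix-Free Methods,
Reuse of Factorizations, Block Krylov Methods, Worst-case Complexity Analysis.

\parindent 0pt \parskip 8pt

\section{Introduction}
\label{Intro}

Almost all the work of an interior point method (IPM) for linear or convex
quadratic programming goes into linear algebra. For a problem with $n$
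variables, the short-step method reduces the duality gap by a factor
$\varepsilon$ in $\OO(\sqrt n\ln(1/\varepsilon))$ iterations \cite{Wright},
and each iteration brings a new Newton matrix. The work with this matrix has
two parts: a {\it set-up}, in which a factorization or a preconditioner is
built, and a {\it solve} for a given right-hand side. The set-up is usually
much more expensive, and for very large problems its output may not fit in
memory.

Gondzio \cite{G-inexact} proved that the iteration bound survives when every
Newton system is solved with a relative residual as large as $0.3$. His
purpose was to support the {\it matrix-free} IPM \cite{G-free}, which reaches
the data only through matrix-vector products and works in limited memory. That
analysis leaves open what the linear algebra costs: how many set-ups, and how
many products, does such a method need? Without assumptions on conditioning
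there are two standard bounds for the products. Conjugate gradients solve each
system with $\OO(n)$ products in exact arithmetic, which gives
$\OO(n^{3/2}\ln(1/\varepsilon))$ products and $\OO(n)$ storage. Alternatively,
one can recover the matrices from $2n$ products, but then order $n^2$ numbers
are stored and the method is no longer matrix-free. Whatever the storage,
$\Omega(n)$ products are necessary even to minimize an unconstrained convex
quadratic to inverse polynomial accuracy \cite{BHSW}.

There have been many attempts to get more out of one set-up. The partial
updating of Karmarkar \cite{Karmarkar}, carried over to quadratic programming
by Monteiro and Adler \cite{MA}, makes $\OO(n)$ rank-one corrections for each
halving of the gap, and each correction costs about as much as a solve. This
technique has grown into methods which run in the current matrix
multiplication time and maintain a dense inverse \cite{CLS}. Multiple
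centrality correctors \cite{G-mcc}, quasi-Newton steps \cite{GS} and recycled
preconditioners \cite{WO} save factorizations in practice, but they are not
known to lower the worst-case order of their number. The method of Lin et al.\
\cite{LMYZ} needs a single factorization, but its iteration bound is
polynomial in $1/\varepsilon$.

The work closest to ours is that of Jiang, Kyng and Z\"ocklein \cite{JKZ}.
Their randomized method for linear programming makes only
$\OO(\ln(n/\varepsilon))$ iterations. Each iteration forms a dense $n\times n$
projection matrix and finds the next point of the central path from a
fixed-point equation, using a coordinate method which visits large components
more often than small ones. We use the same fixed-point equation and the same
principle of unequal frequencies. However, forming the projection takes $n$
solves and $n^2$ storage, and the variant in \cite{JKZ} which only multiplies
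by the projection makes $\OO(n^2\ln n)$ multiplications per iteration.

In this paper we prove two results for convex quadratic programming. The first
is that nearly all the set-ups can be dropped without increasing the order of
the number of solves. We give a deterministic method which uses
\[
  \OO(\ln(n/\varepsilon))\ \mbox{ set-ups}
  \qquad\mbox{and}\qquad
  \OO(\sqrt n\ln(1/\varepsilon))\ \mbox{ solves.}
\]
The linear solver is a black box which is never updated. Outside it, the
method needs $\OO(n)$ storage and $\OO(n)$ operations per solve. The solves may
be inexact in the sense of \cite{G-inexact} if their number is multiplied by
$\OO(\ln n)$.

The second result is a matrix-free method which, for any integer
$1\le k\le\sqrt n$, uses
\[
  \OO\big(n^{3/2}k^{-1}\ln(n/\varepsilon)\big)\ \mbox{ products}
  \qquad\mbox{and}\qquad
  \OO(nk)\ \mbox{ storage,}
\]
with $\OO(n\ln^2n)$ further operations per product. For $k=\lfloor\sqrt
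n\rfloor$ the number of products is within a logarithm of the lower bound,
although the storage is far too small to hold a dense matrix. Problems with
$\OO(n)$ nonzeros are then solved in $\OO(n^2\ln^2n\,\ln(n/\varepsilon))$
operations, which is below every known bound for matrix multiplication. This
result combines the first one with the block Krylov representation of an
inverse due to Eberly et al.\ \cite{EGGSV}. That representation has been used
before, in the bit model, for sparse linear systems \cite{PV} and for sparse
regression and linear programming \cite{GPV}; the bound for linear programming
in \cite{GPV} improves on matrix multiplication only if the exponent of the
latter exceeds $2.5$.

The first result rests on the following observation. When the gap falls by a
constant factor, only $\OO(\sqrt n)$ variables change by a factor larger than
$\sqrt n$. The other variables can be handled by $\OO(\sqrt n)$ fixed-point
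steps with the old matrix, and the interaction of the exceptional ones is
described by $\OO(n)$ numbers. The difficulty is that the exceptional variables
are not known in advance, and every candidate costs a solve. We select
candidates by a ratio test, never discard one while the matrix is in use, and
obtain a single inequality which bounds both their number and the error.

As in \cite{G-inexact}, we assume that a well-centred feasible starting point
is given. We count exact arithmetic operations, comparisons and square roots,
and we measure storage in real numbers. We make no claim about bit complexity.

Section~\ref{Back} fixes the notation and derives the fixed-point equation.
Section~\ref{Complexity} analyses the work done with one matrix and then
proves the complexity results for the exact, the inexact and the matrix-free
method. Section~\ref{Prac} comments on implementation and
Section~\ref{Conclusions} concludes.

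\section{Newton matrices and the central path: background}
\label{Back}

We consider the problem
\begin{equation}
  \min\ c^Tx+\tfrac12x^TQx\quad\mbox{s.t.}\quad Ax=b,\ \ x\ge0,
  \label{QP}
\end{equation}
where $A\in\RR^{m\times n}$ has rank $m$, $Q$ is symmetric positive
semidefinite and $n\ge2$. A {\it product} is the multiplication of a vector by
$A$, $A^T$ or $Q$. We write $e$ for the vector of ones, $\|\cdot\|$ for the
Euclidean norm, and $X,S,D$ for the diagonal matrices formed from $x,s,d$.
Products, quotients and functions of vectors are taken componentwise.

Let ${\cal A}$ be the affine set of all $(x,y,s)$ with
\[
  Ax=b,\qquad A^Ty+s-Qx=c,
\]
and let ${\cal F}^0$ consist of its points with $(x,s)>0$. The difference of
two points of ${\cal A}$ satisfies
\begin{equation}
  \Delta x^T\Delta s=\Delta x^TQ\,\Delta x\ge0 .
  \label{mono}
\end{equation}
We start and finish in the neighbourhood
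\[
  N_2(0.1)=\{(x,y,s)\in{\cal F}^0\ |\ \|XSe-\bar\mu e\|\le0.1\,\bar\mu,
  \ \ \bar\mu=x^Ts/n\}.
\]
Since ${\cal F}^0$ is then nonempty, for every $\nu>0$ it contains a unique
point $(x(\nu),y(\nu),s(\nu))$ with $x(\nu)s(\nu)=\nu e$, called the
$\nu$-centre. This point is determined by its scaling vector $d(\nu)$:
\[
  x(\nu)=\sqrt\nu\,d(\nu),\qquad s(\nu)=\sqrt\nu\,/\,d(\nu).
\]
Our method follows the curve $d(\nu)$ and forms a point of ${\cal F}^0$ only
at the end. We compare positive vectors by means of
\[
  \Psi(u,v)=\sum_{j=1}^n\Big(\frac{u_j}{v_j}+\frac{v_j}{u_j}-2\Big).
\]
This function is nonnegative, it is convex in $u$, and
$\Psi(Du,Dv)=\Psi(u,v)$.

The {\it Newton matrix} of a scaling $d>0$ is the usual augmented matrix
\[
  K(d)=\left[\begin{array}{cc}-Q-D^{-2}&A^T\\A&0\end{array}\right],
\]
which is symmetric and nonsingular. A {\it solve} is the multiplication of a
vector by $K(d)^{-1}$.

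Fix $d>0$ and a target $\mu>0$, and introduce coordinates $(w,z)$ by
\begin{equation}
  x=\sqrt\mu\,D(w+z),\qquad s=\sqrt\mu\,D^{-1}(w-z).
  \label{coord}
\end{equation}
Then $s=2\sqrt\mu D^{-1}w-D^{-2}x$. Hence every $w\in\RR^n$ belongs to exactly
one point of ${\cal A}$, given by
\begin{equation}
  K(d)\left[\begin{array}{c}x\\y\end{array}\right]
  =\left[\begin{array}{c}c-2\sqrt\mu\,D^{-1}w\\b\end{array}\right],
  \qquad z=D^{-1}x/\sqrt\mu-w .
  \label{solve}
\end{equation}
In these coordinates ${\cal A}$ is therefore the graph
\begin{equation}
  z=Cw+q,\qquad C=-2D^{-1}[K(d)^{-1}]_{11}D^{-1}-I,
  \label{graph}
\end{equation}
where $[\,\cdot\,]_{11}$ denotes the leading $n\times n$ block. The matrix $C$
is symmetric. Since $\Delta x^T\Delta s=\mu(\|\Delta w\|^2-\|\Delta z\|^2)$,
inequality (\ref{mono}) gives $\|C\|\le1$. Computing $q$ costs one solve, and
so does multiplying a vector by $C$.

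A pair (\ref{coord}) is positive and satisfies $xs=\mu e$ exactly when
$w=\phi(z)$, where $\phi$ is the smoothing function of \cite{CH,Kanzow}. We put
\[
  \phi(z)=\sqrt{e+z^2},\qquad g(z)=\phi(z)+z,\qquad T(z)=C\phi(z)+q,
\]
and note that $g(z)>0$ and $1/g(z)=\phi(z)-z$. The map $T$ is nonexpansive; it
is an operator of Peaceman--Rachford type \cite{LM}. The $\mu$-centre
corresponds to the solution of $z=T(z)$, and for that solution $d(\mu)=Dg(z)$.
For $Q=0$ this is, up to normalization, the equation used in \cite{JKZ}.

\section{Worst-case complexity results}
\label{Complexity}

We begin with two consequences of (\ref{mono}). The first is a standard
proximity bound.

\begin{lem}
\label{Start}
Let $(x,y,s)\in{\cal F}^0$, $\nu>0$ and $v=\sqrt{xs/\nu}$. Then
$\Psi(\sqrt{x/s},d(\nu))\le\|v-e\|^2/\min_jv_j$.
\end{lem}

{\bf Proof:}
Let $d=\sqrt{x/s}$, so that $x=\sqrt\nu\,vd$ and $s=\sqrt\nu\,v/d$. By
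(\ref{mono}),
\[
  0\le\frac{(x-x(\nu))^T(s-s(\nu))}{\nu}
  =\sum_j(v_j-1)^2-\sum_jv_j\Big(\frac{d_j}{d_j(\nu)}+\frac{d_j(\nu)}{d_j}-2\Big),
\]
and every term of the last sum is nonnegative.
\qed

The second consequence measures the progress made by $T$. We need it with
respect to the target and also with respect to all later centres. For
$0<\nu\le\mu$, let $(w^*,z^*)$ be the coordinates (\ref{coord}) of the
$\nu$-centre and put
\[
  \beta=\sqrt{\nu/\mu},\qquad\rho=d(\nu)/d,\qquad
  \psi_j=\rho_j+1/\rho_j-2,\qquad
  E(u)=\beta\,\Psi(u,\rho)-n(1-\beta)^2 .
\]
The function $E$ is convex on positive vectors, and it is nonnegative when
$\nu=\mu$. We have $\sum_j\psi_j=\Psi(d,d(\nu))$. Moreover
$w^*+z^*=\beta\rho$ and $w^*-z^*=\beta/\rho$, so that
\begin{equation}
  2|z_j^*|=\beta\sqrt{\psi_j^2+4\psi_j}\le\beta\,(\psi_j+2\sqrt{\psi_j}).
  \label{zstar}
\end{equation}
For $Q=0$ and $\nu=\mu$, the next lemma corresponds to inequality (3) of
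\cite{JKZ}.

\begin{lem}
\label{Key}
For all $z\in\RR^n$ and $0<\nu\le\mu$,
\[
  \|T(z)-z^*\|^2\le\|z-z^*\|^2-E(g(z)).
\]
\end{lem}

{\bf Proof:}
The $\nu$-centre lies in ${\cal A}$, so $z^*=Cw^*+q$ and
$\|T(z)-z^*\|\le\|\phi(z)-w^*\|$. Writing $g=g(z)$ and factoring a difference
of squares, we get
\[
  \|\phi(z)-w^*\|^2-\|z-z^*\|^2
  =\sum_j(g_j-\beta\rho_j)\Big(\frac1{g_j}-\frac\beta{\rho_j}\Big)
  =n(1-\beta)^2-\beta\,\Psi(g,\rho),
\]
which equals $-E(g)$.
\qed

\subsection{Analysis of the work done with one matrix}
\label{OneMatrix}

In this section $d$ and $\mu$ are fixed. We iterate $T$, but update different
components at different rates, as in multirate integration of differential
equations \cite{GW}. Each index $j$ has a {\it level}
$\lambda_j\in\{0,1,2,\dots\}$. Let
\[
  J_i=\{j\ |\ \lambda_j\ge i\},\qquad p=\max_j\lambda_j,\qquad M=4^p .
\]

A {\it cycle} from $z$ consists of $M$ ticks $t=0,\dots,M-1$, with vectors
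$z^t$ and $z^0=z$. For component $j$ the ticks are divided into
$4^{\lambda_j}$ consecutive {\it periods} of equal length. The component is
constant during a period. At the end of the period it is replaced by the mean
of $T_j(z^t)$ over the ticks of that period. The cycle returns the vector $z'$
obtained after the last tick, together with the mean
$\bar g=\frac1M\sum_tg(z^t)$.

The potential which suits a cycle is
\[
  V(z)=\sum_j4^{-\lambda_j}(z_j-z_j^*)^2 .
\]

\begin{lem}
\label{Cycle}
For any levels and any $0<\nu\le\mu$, a cycle satisfies
\begin{equation}
  V(z')\le V(z)-E(\bar g).
  \label{cyc}
\end{equation}
If $q$ and the submatrix $C_{J_1J_1}$ are known, a cycle takes two solves,
$\OO(n+\sum_{i\ge1}4^i|J_i|^2)$ other operations and
$\OO(\sum_{i\ge0}|J_i|)$ additional storage.
\end{lem}

{\bf Proof:}
Fix $j$, let $P=4^{\lambda_j}$, and let
$\zeta_0=z_j,\zeta_1,\dots,\zeta_P=z_j'$ be the successive values of component
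$j$. By the definition of a cycle and the convexity of the square,
\[
  \frac1M\sum_t(z_j^t-z_j^*)^2=\frac1P\sum_{i=0}^{P-1}(\zeta_i-z_j^*)^2,
  \qquad
  \frac1M\sum_t(T_j(z^t)-z_j^*)^2\ge\frac1P\sum_{i=1}^{P}(\zeta_i-z_j^*)^2 .
\]
We subtract the second relation from the first and sum over $j$. With
Lemma~\ref{Key} and the convexity of $E$ this gives
\[
  V(z)-V(z')\ge\frac1M\sum_t\big(\|z^t-z^*\|^2-\|T(z^t)-z^*\|^2\big)
  \ge\frac1M\sum_tE(g(z^t))\ge E(\bar g).
\]

We carry out the cycle recursively. Let $I_i=J_i\setminus J_{i+1}$. A call at
depth $i$ executes one period of level $i$, during which all components outside
$J_{i+1}$ are constant. It receives the vector $f\in\RR^{J_i}$ with entries
$f_j=q_j+\sum_{h\notin J_i}C_{jh}\phi(z_h)$. It returns the means
$\bar\phi_{J_i}$ and $\bar g_{J_i}$ of $\phi(z^t_{J_i})$ and $g(z^t_{J_i})$
over the period. The call has three steps.
\begin{enumerate}
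\item Set $\bar\phi_{I_i}=\phi(z_{I_i})$ and $\bar g_{I_i}=g(z_{I_i})$.
\item If $i<p$, make four successive calls at depth $i+1$, each with the input
      $f_{J_{i+1}}+C_{J_{i+1}I_i}\bar\phi_{I_i}$. Average their outputs to
      obtain $\bar\phi_{J_{i+1}}$ and $\bar g_{J_{i+1}}$.
\item Replace $z_{I_i}$ by $f_{I_i}+C_{I_iJ_i}\bar\phi_{J_i}$.
\end{enumerate}
Since $T$ is an affine function of $\phi(z)$, step 3 produces the required mean
of $T_{I_i}$. The cycle is one call at depth $0$ with $f=q$, and the two matrix
multiplications of this call are two solves. At depth $i\ge1$ there are $4^i$
calls. Each uses only entries of $C_{J_1J_1}$ and, apart from its subcalls,
takes $\OO(|J_i|^2)$ operations and $\OO(|J_i|)$ storage.
\qed

The levels are chosen by the following procedure, which we call a {\it round}
with parameters $(d,\mu,R)$. It starts from $z=0$ and $\tau=0$ with all levels
equal to zero, and repeats three steps while $\tau<50R$.
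\begin{enumerate}
\item Run a cycle from $z$ to obtain $z'$ and $\bar g$.
\item Find the largest $\alpha\le\min\{1,50R-\tau\}$ such that
      $|z_j+\alpha(z_j'-z_j)|\le3^{\lambda_j}R$ for all $j$.
\item Replace $z$ by $z+\alpha(z'-z)$ and $\tau$ by $\tau+\alpha$. Then
      {\it promote} every $j$ with $|z_j|=3^{\lambda_j}R$, that is, increase
      $\lambda_j$ by one.
\end{enumerate}
After step 3 all the bounds hold strictly, so $\alpha$ is always positive. When
$j$ enters $J_1$ we compute $Ce_j$ by one solve, where $e_j$ is the $j$th unit
vector. By symmetry this supplies the new row and column of $C_{J_1J_1}$; the
other entries are discarded. The round returns the scaling
\[
  d^+=D\hat g,\qquad\hat g=\frac1{50R}\sum\alpha\,\bar g,
\]
where the sum runs over its cycles.

A promotion multiplies the update rate by $4$ and the bound by $3$. The
inequality $3<4$ will keep the error small, and the inequality $3^2/4>2$ will
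keep the cycles cheap.

\begin{lem}
\label{Round}
Let $1\le R\le\sqrt n$ and $\Psi(d,d(\mu))\le8R^2$. Then the round takes at
most $424R$ solves, all with the matrix $K(d)$, together with $\OO(Rn)$ other
operations and $\OO(n)$ storage. For every $0<\nu\le\mu$ its output satisfies
\begin{equation}
  \Psi(d^+,d(\nu))\le\frac1{10}\,\Psi(d,d(\nu))+n\,\frac{(1-\beta)^2}{\beta},
  \qquad\beta=\sqrt{\nu/\mu}.
  \label{contract}
\end{equation}
\end{lem}

{\bf Proof:}
Fix $\nu$ and consider the state after any number of passes through steps 1--3.
By (\ref{cyc}) and the convexity of $V$, each move of $z$ decreases $V$, taken
with the levels of that cycle, by at least $\alpha E(\bar g)$. Therefore
\begin{equation}
  \sum\alpha E(\bar g)\le\sum_j\Gamma_j,
  \label{sumdec}
\end{equation}
where $\Gamma_j$ is the total decrease of the $j$th term of $V$ in these moves.

Fix $j$ and let $\lambda$ be its present level. Put $a_0=0$. For
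$1\le i\le\lambda$, let $a_i$ be the value of $z_j$ at its promotion to level
$i$, and let $a_{\lambda+1}$ be its present value. Thus $|a_i|=3^{i-1}R$ for
$1\le i\le\lambda$, and $|a_{\lambda+1}|\le3^\lambda R$. The decreases made at
one level telescope, and summation by parts gives
\[
  \Gamma_j=\sum_{i=0}^{\lambda}4^{-i}\big[(a_i-z_j^*)^2-(a_{i+1}-z_j^*)^2\big]
  =\sum_{i=1}^{\lambda+1}\pi_i\,(2z_j^*a_i-a_i^2),
\]
where $\pi_i=3\cdot4^{-i}$ for $i\le\lambda$ and $\pi_{\lambda+1}=4^{-\lambda}$.
These weights sum to one. Put $\bar a=\sum_i\pi_ia_i$ and
$\sigma=\sum_i\pi_ia_i^2$. Then $\Gamma_j=2z_j^*\bar a-\sigma$ and
\[
  \bar a^2\le\sigma,\qquad
  |\bar a|\le R\sum_{i=1}^\lambda(3/4)^i+R\,(3/4)^\lambda\le3R,\qquad
  \sigma\ge\frac{R^2}3\sum_{i=1}^\lambda(9/4)^i .
\]
Using (\ref{zstar}), $\beta\le1$ and $R\ge1$, we obtain
\[
  2z_j^*\bar a\le\beta\psi_j|\bar a|+2\beta\sqrt{\psi_j}\,|\bar a|
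  \le3R\beta\psi_j+2\beta^2\psi_j+\tfrac12\bar a^2
  \le5R\beta\psi_j+\tfrac12\sigma .
\]
Hence $\Gamma_j\le5R\beta\psi_j-\frac{R^2}6\sum_{i=1}^{\lambda_j}(9/4)^i$, and
(\ref{sumdec}) yields
\begin{equation}
  \sum\alpha E(\bar g)+\frac{R^2}6\sum_{i\ge1}(9/4)^i|J_i|
  \ \le\ 5R\beta\,\Psi(d,d(\nu)).
  \label{master}
\end{equation}

We first take $\nu=\mu$. Then $E\ge0$, so throughout the round
\begin{equation}
  \sum_{i\ge1}(9/4)^i|J_i|\le240R .
  \label{levels}
\end{equation}
The number of promotions is $\sum_{i\ge1}|J_i|\le107R$. Every cycle has
$\alpha=1$, or causes a promotion, or is the last one. There are thus at most
$157R+1$ cycles. Counting the solves for $C_{J_1J_1}$ and for $q$, we get at
most $2(157R+1)+107R+1\le424R$ solves. By (\ref{levels}),
\[
  \sum_{i\ge1}4^i|J_i|^2\le\Big(\sum_{i\ge1}2^i|J_i|\Big)^2\le(240R)^2=\OO(n).
\]
So $C_{J_1J_1}$ has $\OO(n)$ entries and, by Lemma~\ref{Cycle}, each cycle
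takes $\OO(n)$ operations and storage besides its solves.

Now let $\nu\le\mu$ be arbitrary. At the end of the round the stepsizes sum to
$50R$. The convexity of $E$ and (\ref{master}) give
$E(\hat g)\le\frac\beta{10}\Psi(d,d(\nu))$. Since
$\Psi(\hat g,\rho)=\Psi(d^+,d(\nu))$, this is (\ref{contract}).
\qed

\subsection{Analysis of the path-following method}
\label{PathFollow}

Let $(x^0,y^0,s^0)\in N_2(0.1)$ and $\mu^0=(x^0)^Ts^0/n$. Choose a parameter
$1\le k\le\sqrt n$ and put
\[
  \gamma=1+k/\sqrt n,\qquad\mu^l=\gamma^{-2l}\mu^0,\qquad d^0=\sqrt{x^0/s^0}.
\]
Let $L$ be the first index with $\mu^L\le\varepsilon$. The method has three
stages.
\begin{enumerate}
\item For $l=0,\dots,L-1$, let $d^{l+1}$ be the output of the round
      $(d^l,\mu^{l+1},k)$.
\item Set $d=d^L$ and $\mu=\mu^L$. For
      $i=0,\dots,\lceil\log_{10}(200k^2)\rceil-1$, replace $d$ by the output
      of the round $(d,\mu,R_i)$, where $R_i=\max\{1,2^{-i}k\}$.
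\item Return the point of ${\cal A}$ given by (\ref{solve}) with $w=e$.
\end{enumerate}
For $k=\sqrt n$, each matrix of the first stage divides the barrier parameter
by four. This stage never recentres accurately. It does not need to, because
(\ref{contract}) controls the distance to all later centres at once.

\begin{teo}
\label{MainThm}
Let $(x^0,y^0,s^0)\in N_2(0.1)$, $0<\varepsilon\le\mu^0/2$ and
$1\le k\le\sqrt n$. The method returns a point of $N_2(0.1)$ with
$x^Ts/n\le\varepsilon$. It makes $\OO(\sqrt n\ln(\mu^0/\varepsilon))$ solves
with
\[
  \OO\Big(\frac{\sqrt n}k\ln\frac{\mu^0}\varepsilon+\ln k\Big)
\]
Newton matrices, which are used one after another. Outside the linear solver it
needs $\OO(n^{3/2}\ln(\mu^0/\varepsilon))$ operations and $\OO(n)$ storage. All
implied constants are absolute.
\end{teo}

{\bf Proof:}
Since $\gamma\le2$, for every integer $i\ge0$ we have
\begin{equation}
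  \sqrt n\,(\gamma^i-1)=k\,(1+\gamma+\dots+\gamma^{i-1})\le2^ik .
  \label{gam}
\end{equation}
We prove by induction on $l$ that
\begin{equation}
  \Psi(d^l,d(\mu^{l+i}))\le2\cdot4^ik^2\qquad\mbox{for all integers }i\ge0 .
  \label{inv}
\end{equation}
The vector $v^0=\sqrt{x^0s^0/\mu^0}$ satisfies
$\|v^0-e\|\le\|(v^0)^2-e\|\le0.1$. We apply Lemma~\ref{Start} with $\nu=\mu^i$,
so that $v=\gamma^iv^0$. Here $\min_jv_j\ge0.9$, and (\ref{gam}) gives
$\|v-e\|\le0.1\gamma^i+2^ik\le1.1\cdot2^ik$. This proves (\ref{inv}) for $l=0$.

Suppose that (\ref{inv}) holds for $l$. The case $i=1$ is the hypothesis of
Lemma~\ref{Round} for the round $(d^l,\mu^{l+1},k)$. We use (\ref{contract})
with $\nu=\mu^{l+1+i}$, that is, with $\beta=\gamma^{-i}$. By (\ref{gam}),
\begin{equation}
  \Psi(d^{l+1},d(\mu^{l+1+i}))
  \le\frac{2\cdot4^{i+1}k^2}{10}+n\,\frac{(\gamma^i-1)^2}{\gamma^i}
  \le1.8\cdot4^ik^2 .
  \label{slack}
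\end{equation}
This completes the induction.

The second stage therefore starts with $\Psi(d,d(\mu))\le2k^2$. By
(\ref{contract}) with $\beta=1$, before round $i$ we have
$\Psi(d,d(\mu))\le2k^210^{-i}\le8R_i^2$, so Lemma~\ref{Round} applies each
time. The stage ends with $\Psi(d,d(\mu))\le0.01$.

The point returned has coordinates $w=e$ and $z=T(0)$. Lemma~\ref{Key} with
$\nu=\mu$ gives $\|z-z^*\|\le\|z^*\|$. By (\ref{zstar}),
\[
  \|z\|^2\le4\|z^*\|^2=\sum_j(\psi_j^2+4\psi_j)\le0.0401 .
\]
Hence $x$ and $s$ are positive, and $x_js_j=\mu(1-z_j^2)$. The mean $\bar\mu$
of these numbers lies in $[0.95\mu,\mu]$, and
$\|XSe-\bar\mu e\|\le\|XSe-\mu e\|\le0.0401\mu\le0.1\bar\mu$.

Each round uses one matrix and the third stage uses one more. We have
$L=\OO(k^{-1}\sqrt n\ln(\mu^0/\varepsilon))$, and the parameters $R$ of all
rounds sum to $kL+\OO(k)$. The stated bounds now follow from
Lemma~\ref{Round}.
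\qed

\subsection{Analysis of the inexact method}
\label{Inexact}

In this section the linear solver is only required to meet the condition of
\cite{G-inexact}. Given $\xi$, an {\it inexact solve} for the scaling $d$
returns a direction with
\begin{equation}
  A\Delta x=0,\qquad A^T\Delta y+\Delta s-Q\Delta x=0,\qquad
  D^{-1}\Delta x+D\Delta s=\xi+r,
  \label{inex}
\end{equation}
where $\|r\|\le\delta\|\xi\|$ for a fixed $\delta\in(0,1)$. We first show that
a cycle does not amplify errors much.

\begin{lem}
\label{Stable}
Suppose that a vector $f$ is added either to the starting vector of a cycle or
to the components which have just been updated after some tick, and that the
cycle is then continued exactly. Then no later vector of the cycle, including
$z'$, changes by more than $\sqrt M\,\|f\|$.
\end{lem}

{\bf Proof:}
Let $z^t$ and $\tilde z^t$ be the two runs, with $z^M=z'$, and fix $t_1\le M$
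after the perturbation. Since $T$ is nonexpansive,
\[
  \sum_{t<t_1}\|T(\tilde z^t)-T(z^t)\|^2\le\sum_{t<t_1}\|\tilde z^t-z^t\|^2 .
\]
For each update of a component made after the perturbation and before tick
$t_1$, multiply the squared difference of the two new values by the length of
that component's period. Let $\Sigma$ be the sum of these terms. By the
convexity of the square, the left side is at least $\Sigma$. Each value is held
for one period, and the values in force at $t_1$ have been held for at least
one tick less. So the right side is at most
$\Sigma+M\|f\|^2-\|\tilde z^{t_1}-z^{t_1}\|^2$, and the claim follows.
\qed

\begin{teo}
\label{InexactThm}
Fix $\delta\in(0,1)$. Theorem~\ref{MainThm} remains true for inexact solves if
the bounds on the numbers of solves and of operations are multiplied by
$\OO(\ln n)$, with a constant which depends on $\delta$. The bounds on the
number of matrices and on the storage are unchanged.
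\end{teo}

{\bf Proof:}
Let $\eta=n^{-a}$, where $a$ is a sufficiently large absolute constant. We call
a quantity {\it moderate} if its norm is at most $n^{\OO(1)}$, and {\it small}
if its norm is at most $\eta\,n^{\OO(1)}$. The exponents here are absolute and
do not depend on $a$. We show by induction over the cycles that every round
starts with $\Psi(d,d(\mu))\le8R^2$ and obeys (\ref{levels}) with $241$ in
place of $240$.

Lemma~\ref{Start}, applied to the $\mu$-centre, gives
$\beta\,\Psi(d(\mu),d(\nu))\le n$. Together with $\Psi(d,d(\mu))\le8n$, this
shows that $\beta\rho$ and $\beta/\rho$, and hence $w^*$ and $z^*$, are
moderate uniformly in $\nu\le\mu$.

{\it Multiplication by $C$.} A direction (\ref{inex}) satisfies
$D^{-1}\Delta x-D\Delta s=C(\xi+r)$. We solve again with the right-hand side
$-r$, add the result, and continue in this way. After $\OO(\ln n)$ solves the
residual is at most $\eta\|\xi\|$. As $\|C\|\le1$, we then know $C\xi$ with an
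error of at most $\eta\|\xi\|$.

{\it The vector $q$.} We keep a point of ${\cal A}$, initially $(x^0,y^0,s^0)$,
with moderate coordinates $(w,z)$. Whenever $(d,\mu)$ is set, we move this
point along a direction refined as above, so that $w-e$ becomes small. Then $z$
is moderate because $\|z-z^*\|\le\|w-w^*\|$, and we obtain $q=z-Cw$ with a
small error. The coordinates are still moderate for the next pair $(d,\mu)$:
both $d$ and $d^+$ are within $\Psi$-distance $8n$ of $d(\mu)$, and the target
changes by a factor of at most four.

{\it One cycle.} By the bound on the levels, $M$ and the starting vector are
moderate. For $\nu=\mu$ the point $z^*$ is fixed by $T$, so the cycle started
there is constant. Comparing with it by Lemma~\ref{Stable}, we see that all
vectors of the exact cycle are moderate. As long as the computed vectors are
within distance one of the exact ones, each computed update differs by a small
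amount from the true mean of $T_j$ over the computed vectors. We insert these
errors one tick at a time and apply Lemma~\ref{Stable} to each. By induction on
$t$, all computed vectors have small errors. Since $|(\ln g)'|\le1$, the
components of $\bar g$ have small relative errors. Consequently the computed
$z'$ and $\bar g$ satisfy (\ref{cyc}) up to a small additive term, uniformly in
$\nu$. We choose $a$ so that this term is at most $10^{-3}$.

{\it The whole method.} The right side of (\ref{master}) now grows by at most
$0.05R$, which gives (\ref{levels}) with $241$. The right side of
(\ref{contract}) grows by $10^{-3}/\beta$. In (\ref{slack}) this is at most
$10^{-3}2^i$, so (\ref{inv}) still holds. Before round $i$ of the second stage
we have $\Psi(d,d(\mu))\le2k^210^{-i}+0.0012\le8R_i^2$, and at its end
$\Psi(d,d(\mu))\le0.0112$. This closes the induction.

We return the kept point of ${\cal A}$. Its coordinates differ from $(e,T(0))$
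by a small amount, and $\|T(0)\|^2\le0.045$. Hence it is positive and satisfies
$\|XSe-\mu e\|\le0.05\mu$. It lies in $N_2(0.1)$ and has $\bar\mu\le1.05\mu$, so
it suffices to run the method with $\varepsilon/2$ in place of $\varepsilon$.
\qed

\subsection{Analysis of the matrix-free method}
\label{MatrixFree}

We return to exact solves. Theorem~\ref{MainThm} uses each matrix for $\OO(k)$
right-hand sides, which become known one at a time. We now serve all of them
with $\OO(n)$ products in total. The construction is that of Eberly et al.\
\cite{EGGSV}. We prove the variant we need and keep track of its storage.

Let $k\le\sqrt n$ be a positive integer. Let $H$ be the matrix $K(d)^2$,
extended by an identity block so that its order is $N=k\ell\le3n$ for an integer
$\ell$. Then $H$ is positive definite, and multiplying a vector by $H$ takes six
products. For numbers $u_1,\dots,u_\ell$ and $v_1,\dots,v_\ell$ put
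\[
  U=[\,u_1I_k\ \cdots\ u_\ell I_k\,]^T,\qquad
  B={\rm diag}(v_1I_k,\dots,v_\ell I_k),
\]
\[
  G=[\,U,\ HBU,\ \dots,\ (HB)^{\ell-1}U\,]\in\RR^{N\times N}.
\]

\begin{lem}
\label{Krylov}
If the $u_i$ and $v_i$ are drawn independently and uniformly from
$\{1,\dots,4N^2\}$, then $G$ is nonsingular with probability at least $1/2$.
\end{lem}

{\bf Proof:}
The determinant of $G$ is a polynomial in $(u,v)$ of degree at most $N^2$. By
the Schwartz--Zippel lemma it suffices to show that this polynomial is nonzero.
We use induction on $\ell$, for an arbitrary positive definite $H$. For
$\ell=1$ the determinant is $u_1^k$.

Let $\ell>1$. Let $H'$, $B'$ and $U'$ be the parts of $H$, $B$ and $U$ which
belong to the first $\ell-1$ blocks, and let $G'$ be built from them. Set
$v_\ell=0$. Then $u_\ell$ occurs in $G$ only in the last block of the first
block column, which equals $u_\ell I_k$. Deleting this block row and block
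column leaves the matrix $H'B'G'$. Thus the coefficient of $u_\ell^k$ in
$\det G$ is $\pm\det H'\det B'\det G'$, and this is nonzero by induction.
\qed

We also use the following result of Morf \cite{Morf} and of Bitmead and Anderson
\cite{BA}; see \cite[Ch.~5]{Pan}. Let $Z$ be the down-shift matrix of order
$N$. Let a real matrix $W$ be given by {\it generators}
$Y_1,Y_2\in\RR^{N\times h}$ with $W-ZWZ^T=Y_1Y_2^T$. Their divide-and-conquer
algorithm, applied to $W^TW$, takes $\OO(h^2N\ln^2N)$ operations. It meets a
zero pivot if $W$ is singular. Otherwise it produces generators from which
$W^{-1}$ can be applied to a vector in $\OO(hN\ln N)$ operations. At each depth
of its recursion the algorithm holds a bounded number of generators with
$\OO(h)$ columns, and their number of rows halves with the depth. Its storage is
therefore $\OO(hN)$.

\begin{lem}
\label{Solver}
There is a set-up for $K(d)$ which takes, in expectation, $\OO(n)$ products and
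$\OO(n^2\ln^2n)$ other operations, and after which every solve takes $\OO(n/k)$
products and $\OO(k^{-1}n^2\ln n)$ other operations. The storage is $\OO(nk)$
throughout.
\end{lem}

{\bf Proof:}
Draw $u$ and $v$ as in Lemma~\ref{Krylov} and consider $F=(BG)^TH(BG)$. For
$0\le i,j<\ell$, its block $(i,j)$ is
\[
  U^T(BH)^iBHB(HB)^jU=U^TB(HB)^{i+j+1}U,
\]
which depends only on $i+j$. Thus $F$ is a block Hankel matrix with $2\ell-1$
distinct blocks, and these contain fewer than $2Nk$ numbers. We obtain them by
multiplying each of the $k$ columns of $U$ by $HB$ a total of $2\ell-1$ times.
Applying $B$, $U$ or $U^T$ to a vector takes $\OO(N)$ operations. This step
therefore costs $\OO(n)$ products and $\OO(n^2)$ other operations.

Reverse the order of the block rows of $F$, and then group the rows and the
columns by their position inside a block. The result $W$ is a $k\times k$ array
of Toeplitz matrices of order $\ell$. Hence $W-ZWZ^T$ vanishes outside $k$ rows
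and $k$ columns, and generators with $h=2k$ can be read off. Since $k^2\le n$,
the algorithm quoted above takes $\OO(n^2\ln^2n)$ operations and $\OO(nk)$
storage. The matrix $W$ is singular exactly when $G$ is. In that case we draw
again, and the expected number of draws is at most two.

For nonsingular $G$ we have $H^{-1}=BG\,F^{-1}G^TB$. Applying $G^T$ takes
$\ell-1$ multiplications by $BH$. Applying $G$ takes $\ell-1$ multiplications
by $HB$, by Horner's rule. Applying $F^{-1}$ takes $\OO(kn\ln n)$ operations,
and $k\le n/k$. Finally, $K(d)^{-1}=K(d)\,K(d)^{-2}$, and $K(d)^{-2}$ is the
leading block of $H^{-1}$.
\qed

We can now state the result for the matrix-free method.

\begin{teo}
\label{FreeThm}
Let $(x^0,y^0,s^0)\in N_2(0.1)$ and $0<\varepsilon\le\mu^0/2$, and let $k$ be
an integer with $1\le k\le\sqrt n$. There is a randomized method which accesses
$A$ and $Q$ only through products, stores $\OO(nk)$ numbers, and always returns
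a point of $N_2(0.1)$ with $x^Ts/n\le\varepsilon$. The expected number of
products is
\[
  \OO\Big(\frac{n^{3/2}}k\ln\frac{\mu^0}\varepsilon+n\ln k\Big),
\]
and the expected number of other operations is at most $\OO(n\ln^2n)$ times
this bound. In particular, $\OO(n^{3/2})$ storage and an expected number of
$\OO(n\ln(n\mu^0/\varepsilon))$ products suffice.
\end{teo}

{\bf Proof:}
We run the method of Theorem~\ref{MainThm} with the solver of
Lemma~\ref{Solver}, using the same $k$ in both. Only the set-up of the current
matrix is kept. There are $\OO(k^{-1}\sqrt n\ln(\mu^0/\varepsilon)+\ln k)$
set-ups with $\OO(n)$ expected products each, and
$\OO(\sqrt n\ln(\mu^0/\varepsilon))$ solves with $\OO(n/k)$ products each. For
both, the bound on the other operations is at most $\OO(n\ln^2n)$ times the
bound on the products. The $\OO(n^{3/2}\ln(\mu^0/\varepsilon))$ operations made
outside the solver are of lower order.
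\qed

\section{Practical aspects of the method}
\label{Prac}

Theorem~\ref{MainThm} requires no change to an existing linear solver. If a
factorization of the Newton matrix costs $t_f$ operations and a solve costs
$t_s\ge n$, then the choice $k=\sqrt n$ gives the total
\[
  \OO\big((t_f+\sqrt n\,t_s)\ln(n\mu^0/\varepsilon)\big),
\]
whereas the short-step method pays $t_f$ at each of its iterations. The factors
are never modified, so their sparsity is preserved. For example, consider a
linear program for which the sparsity graph of the normal equations is planar.
Nested dissection \cite{LRT} gives $t_f=\OO(n^{3/2})$ and $t_s=\OO(n\ln n)$, so
the total is $n^{3/2}$ up to logarithms. A bound of this order was obtained by
Dong et al.\ \cite{DGLSY} with dynamic data structures.

For iterative solvers, Theorem~\ref{InexactThm} says that one preconditioner
can serve for a fourfold reduction of the barrier parameter. It does not
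deteriorate during this time, because it is always applied to the matrix for
which it was built. If $Q$ is diagonal, the construction of
Section~\ref{MatrixFree} can be applied to $A(Q+D^{-2})^{-1}A^T$ instead of
$K(d)^2$. For $k\le\min\{m,\sqrt n\}$ the storage is then $\OO(n+mk)$, and the
bound on the products is multiplied by $m/n$.

The results have two limitations. First, the constants in Lemma~\ref{Round} are
large; we have neither optimized them nor tested the method numerically.
Second, Lemma~\ref{Solver} depends on exact arithmetic, as does the finite
termination of conjugate gradients. The matrix $F$ can be extremely
ill-conditioned, so Theorem~\ref{FreeThm} does not provide a floating-point
algorithm. This second limitation does not affect the path-following method
itself, which tolerates errors in the solves by Theorem~\ref{InexactThm}.

\section{Conclusions}
\label{Conclusions}

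The factor $\sqrt n$ in the complexity of path-following for convex quadratic
programming has to be paid only in solves. The number of Newton matrices can be
reduced to $\OO(\ln(n/\varepsilon))$, with exact or with inexact solves and
with linear overhead per solve. As a consequence, a matrix-free method with
$\OO(n^{3/2})$ storage solves a convex quadratic program with no more products,
in the worst case, than logarithmically many runs of conjugate gradients. We do
not know whether a nearly linear number of products can be combined with nearly
linear storage, or whether the bounds of Theorem~\ref{FreeThm} can be attained
with numbers of polylogarithmic length.

\end{document}
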